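# Iteration bounds for sequential convex restrictions in lightly loaded distribution networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex restriction is a convex set of loads that all satisfy the AC power flow equations and the voltage limits. Sequential methods for optimal power flow (OPF) repeatedly optimize over a restriction that contains the current operating point. We bound the number of iterations that such methods need, however the restrictions are chosen. We consider radial networks with $N$ load nodes, box constraints on the loads, and voltage tolerance $\Delta\le 1/10$. The networks are lightly loaded: a standard linear bound on the voltage deviation is at most $2\Delta$ on the whole box. Suppose that the target can be reached along a continuous path that stays a margin $\mu$ away from the voltage limits. If $\mu\ge40\Delta^2$, one polyhedron suffices. If $N$ is large and $\mu\le c\min\{\Delta^2,\Delta/\log N\}$, for a small absolute constant $c$, the worst-case number of restrictions is $2^{\Theta(N)}\Delta/\sqrt\mu$. The lower bound holds on networks of logarithmic depth in which a linear objective increases along the path up to its global maximum. It already applies to obtaining half of the possible improvement.

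## I. Introduction

The OPF problem asks for the best choice of consumption and generation among those that satisfy the power flow equations and the operational constraints. These choices form the *feasibility region*, which is in general not convex. In distribution networks, solar panels and electric vehicles make it necessary to move between operating points often, and without violating the voltage limits.

Christianen, van Kempen, Vlasiou and Zwart [1] construct a polyhedron inside the feasibility region. For a voltage tolerance $\Delta$, it controls the non-linear terms by giving up a part of the voltage range, which is of order $\Delta^2$ under light loading. To reduce the conservativeness, they optimize over the polyhedron, build a new one around the optimizer, and repeat. We ask how much of the lost range any such procedure can recover in a given number of iterations.

The polyhedron in [1] builds on the fixed point conditions of [2], [3]. Other convex restrictions are developed in [4]–[7]. A sequential method for general networks appears in [8], where the iterates are interpreted as a piecewise linear feasible path. The authors of [9] point out that such methods give no control over the number of pieces, and search for paths with a prescribed number instead. To our knowledge, no superpolynomial lower bound on this number has been published for power networks, nor a sharp dependence on the voltage margin.

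Two other obstacles are known. Feasibility regions can be disconnected and can have local optima [10], and feasibility is NP-hard on trees with fixed voltage magnitudes [11]. Neither result gives an iteration count when an improving feasible path exists.

The closest lower bound comes from unconstrained optimization. Jarre [12] shows that piecewise linear descent paths for a variant of Nesterov's Chebyshev–Rosenbrock function have exponentially many pieces, because each variable in a chain oscillates more often than the previous one. We also count oscillations. However, in our networks each link of a chain uses up part of the permitted loading, so a long chain would force a small margin. We therefore use a binary tree in which every level *squares* the number of oscillations. This step is inspired by the quadratic examples for the mountain climbing problem [13] and by Lipton's nested counters [14].

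The contributions are as follows.

1. We construct lightly loaded radial networks on which every sequential restriction method needs $2^{\Omega(N)}\Delta/\sqrt\mu$ iterations, although an improving path with margin $\mu$ leads to the optimum. Here $N$ is large and $\mu\le c\min\{\Delta^2,\Delta/\log N\}$.
2. We show that, up to the constant in the exponent, this many restrictions always suffice to connect the ends of a path with margin $\mu$ in a lightly loaded network.
3. We deduce that $K$ iterations cannot in general reduce the required margin below order $\min\{\Delta^2,\Delta/\log\log K\}$. One iteration already achieves order $\Delta^2$.

All results hold both for the voltage constraint used in [1] and for the usual constraint on voltage magnitudes.

Section II describes the model. Section III states the results and derives them from three lemmas. Section IV constructs the networks, and Section V concludes. The lemmas are proved in the appendix.

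## II. Model description

### A. Notation

The network is a tree with root $0$, where $V_0=1$, and load nodes $1,\dots,N$. Each line has a non-zero impedance with non-negative real and imaginary parts. Node $j$ has voltage $V_j$ and load $s_j=p_j+\mathrm iq_j$, with consumption counted as positive. The entry $Z_{jk}$ of the matrix $\mathbf Z$ is the total impedance of the lines shared by the paths from $j$ and $k$ to the root.

An *instance* consists of a network and a box $\mathcal B$ that confines each $p_j$ and $q_j$ to a compact interval. A one-point interval describes a fixed load. Put $\bar s_k=\max_{\mathbf s\in\mathcal B}|s_k|$. Throughout, $0<\Delta\le1/10$. The instance is *lightly loaded* if

$$\max_j\sum_k|Z_{jk}|\,\bar s_k\le2\Delta. \tag{1}$$

A star denotes complex conjugation, operations on vectors are entrywise, and logarithms have base $2$. Constants, including those in $O(\cdot)$, are absolute unless stated otherwise.

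### B. Fixed point equation for the voltages

The power flow equations are

$$\mathbf V=G_{\mathbf s}(\mathbf V):=\mathbf 1-\mathbf Z(\mathbf s/\mathbf V)^*. \tag{2}$$

Equivalently, $s_j=V_j\sum_k\big((V_k-V_j)/z_{jk}\big)^*$ at every load node, where $k$ runs over the neighbors of $j$.

We recall the contraction argument of [2], [3]. Assume (1), let $\mathbf s\in\mathcal B$, and put $D=\{\mathbf W:\|\mathbf W-\mathbf 1\|_\infty\le3\Delta\}$. On $D$ we have $|W_j|\ge0.7$. Hence $G_{\mathbf s}$ maps $D$ into itself with Lipschitz constant at most $2\Delta/0.49<1/2$. Its unique fixed point $\mathbf V(\mathbf s)\in D$ is continuous in $\mathbf s$, and

$$\|\mathbf V(\mathbf s)-\mathbf W\|_\infty\le2\|G_{\mathbf s}(\mathbf W)-\mathbf W\|_\infty,\qquad \mathbf W\in D. \tag{3}$$

Every solution of (2) with $\min_j|V_j|\ge1-\Delta$ lies in $D$, and so equals $\mathbf V(\mathbf s)$.

### C. OPF formulation

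We measure the deviation of a voltage $V$ from a real number $\tau>0$ in one of two ways:

$$d(V,\tau)=|V-\tau|\quad\text{(disk case)},\qquad d(V,\tau)=\big||V|-\tau\big|\quad\text{(magnitude case)}.$$

The disk case corresponds to the $\Delta$-stable voltages of [1], centered at the nominal profile. In either case, let

$$S(\delta)=\{\mathbf s\in\mathcal B:\ \text{(2) has a solution with } d(V_j,1)\le\delta\text{ for all }j\}.$$

The feasibility region is $S(\Delta)$. Points of $S(\Delta-\mu)$ have *margin* $\mu$.

A *sequential restriction method* starts from $\mathbf s^{(0)}\in S(\Delta)$. In iteration $k$, it selects a convex subset of $S(\Delta)$ containing $\mathbf s^{(k-1)}$, and then a point $\mathbf s^{(k)}$ of that subset. Both choices may use the objective and unlimited computation.

This covers the schemes of [1, Algorithm 1] and [8], with any restrictions and any update rule, provided that each restriction is valid and contains its base point. Splitting loads into consumption and generation makes no difference, since linear images of convex sets are convex.

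A point can be reached in $K$ iterations exactly when a polygonal path in $S(\Delta)$ with at most $K$ segments joins it to $\mathbf s^{(0)}$.

## III. Main results

The first result is the lower bound.

**Theorem III.1.** *There are constants $c>0$ and $N_0$ such that the following holds in both cases. Let $N\ge N_0$ and*

$$0<\mu\le c\min\{\Delta^2,\Delta/\log N\}. \tag{4}$$

*Then there are a lightly loaded instance with at most $N$ load nodes, a node $j$, and a point $\mathbf s^{(0)}$ with these properties.*

1. *A continuous path in $S(\Delta-\mu)$, along which $p_j$ strictly increases, joins $\mathbf s^{(0)}$ to a maximizer $\mathbf s^{\rm opt}$ of $p_j$ over $S(\Delta)$.*
2. *Every sequential restriction method started at $\mathbf s^{(0)}$ needs at least $2^{cN}\Delta/\sqrt\mu$ iterations to reach a point with $p_j\ge\frac12(p_j^{(0)}+p_j^{\rm opt})$.*
3. *The network has bounded degree and depth $O(\log N)$. The moduli of its line impedances differ by a factor $O(N^3/\Delta^2)$.*

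The second result gives the corresponding upper bounds. Its first part is a form of the known linearization estimates [1], [2], and is included for comparison.

**Theorem III.2.** *Consider a lightly loaded instance in either case, and let $0<\mu\le\Delta$.*

1. *If $\mu\ge40\Delta^2$, there is a polyhedron $P$ with $O(N/\sqrt\Delta)$ inequalities such that $S(\Delta-\mu)\subseteq P\subseteq S(\Delta)$.*
2. *Any two points joined by a continuous path in $S(\Delta-\mu)$ are joined by a polygonal path in $S(\Delta)$ with at most $1+2^{O(N)}\Delta/\sqrt\mu$ segments.*

The proof of Theorem III.1 uses a system of relations between real variables in $[-4,4]$. Define odd functions $\varphi_0,\dots,\varphi_3$ on $[-4,4]$ by linear interpolation of the following values.

| $y$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\varphi_0$ | 0 | −1 | 0 | 1 | 2 |
| $\varphi_1$ | 0 | 1 | 1 | 1 | 2 |
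| $\varphi_2$ | 0 | 0 | 0 | 2 | 2 |
| $\varphi_3$ | 0 | 0 | 2 | 2 | 2 |

The *counter of order $0$* has an *output* $x$, a *clock* $y$, and the relation $x=\varphi_0(y)$.

The *counter of order $n\ge1$* contains two disjoint counters of order $n-1$: a *slow* one with output $u$ and a *fast* one with output $w$. It has two further variables $x,y$ and the relations

$$x=\varphi_1(y),\qquad u=\varphi_2(y),\qquad w=\varphi_3(y). \tag{5}$$

Its output is $x$, and its clock is the clock of the slow counter. An *exact solution* satisfies all relations. An *approximate solution* satisfies each of them up to an error of $1/4$.

Lemma III.1 shows that the clock advances only if the output oscillates many times. Lemma III.2 realizes the counter in a network. Lemma III.3, used for the upper bound, controls the voltages along a short segment.

**Lemma III.1.** *For the counter of order $n$:*

1. *There is a continuous path of exact solutions along which the clock is non-decreasing and moves from $-4$ to $4$.*
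2. *On every continuous path of approximate solutions along which the clock moves from $-4$ to a non-negative value, the output has total variation at least $3^{2^n-1}$.*

**Lemma III.2.** *There are constants $c_1>0$ and $C_1\ge1$ with the following property. Let $n\ge1$, $\sigma=c_1\min\{\Delta^2,\Delta/n\}$ and $0<\mu\le c_1\sigma$. In either case, there is a lightly loaded instance with at most $C_12^n$ load nodes, bounded degree, depth $O(n)$, and impedance ratio $O(4^n/\sigma)$. Each variable of the counter of order $n$ is a positive multiple of the active load at a separate node, and ranges over $[-4,4]$ on $\mathcal B$. Moreover:*

1. *Every continuous path of exact solutions is induced by a continuous path in $S(\Delta-\mu)$.*
2. *Every point of $S(\Delta)$ induces an approximate solution.*
3. *On every segment contained in $S(\Delta)$, the output changes by $O(\sqrt{\mu/\sigma})$.*

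**Lemma III.3.** *In a lightly loaded instance, let $\mathbf s,\mathbf s'\in S(\delta)$ with $\delta\le\Delta$. If $|s_k-s_k'|\le h\bar s_k$ for all $k$, then the segment between them lies in $S(\delta+36\Delta^2h^2)$.*

*Proof of Theorem III.1.* Take the largest $n$ with $C_12^n\le N$. Since $n\le\log N$, condition (4) with small $c$ allows us to apply Lemma III.2 with margin $2\mu$. This gives part 3. Let $p_j$ be the load that represents the clock.

The first parts of Lemmas III.1 and III.2 give a path in $S(\Delta-2\mu)$, parametrized by $\theta\in[0,1]$, whose clock $y(\theta)$ is non-decreasing from $-4$ to $4$. Its endpoint maximizes $p_j$ over all of $\mathcal B$. Replace $y(\theta)$ by $(1-\kappa)y(\theta)+\kappa(8\theta-4)$ and keep the other loads. The clock now increases strictly. For small $\kappa>0$, the new path lies in $S(\Delta-\mu)$, by uniform continuity of $\mathbf V(\cdot)$. This proves part 1.

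Now consider a polygonal path in $S(\Delta)$ with $K$ segments that reaches a point as in part 2. It induces a path of approximate solutions whose clock moves from $-4$ to a non-negative value. The output is affine on each segment, so the two lemmas give

$$3^{2^n-1}\le K\cdot O\big(\sqrt{\mu/\sigma}\big).$$

We have $2^n>N/(2C_1)$ and $\sigma\ge c_1\Delta^2/\log N$. Part 2 follows for small $c$ and large $N_0$. ∎

*Proof of Theorem III.2.* For part 1, equations (1) and (2) give

$$\|\mathbf V(\mathbf s)-\mathbf 1+\mathbf Z\mathbf s^*\|_\infty\le2\Delta\cdot3\Delta/0.7\le9\Delta^2.$$

In the disk case, let $\Omega$ be the set of roots of unity of order $\lceil\Delta^{-1/2}\rceil$. For $|\zeta|\le2\Delta$, we have $0\le|\zeta|-\max_{\omega\in\Omega}\operatorname{Re}(\omega\zeta)\le\pi^2\Delta^2$. In the magnitude case, let $\Omega=\{1,-1\}$, and note that $0\le|V_j|-\operatorname{Re}V_j\le(3\Delta)^2/1.4$ on $D$. In both cases,

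$$\Big|d(V_j(\mathbf s),1)-\max_{\omega\in\Omega}\operatorname{Re}\big(\omega(\mathbf Z\mathbf s^*)_j\big)\Big|\le20\Delta^2.$$

We can therefore take

$$P=\{\mathbf s\in\mathcal B:\operatorname{Re}(\omega(\mathbf Z\mathbf s^*)_j)\le\Delta-20\Delta^2\text{ for all }j\text{ and all }\omega\in\Omega\}.$$

For part 2, we use the following special case of a theorem of D'Acunto and Kurdyka [15]. *If a connected component of a smooth compact algebraic hypersurface of degree at most four in $\mathbb R^M$ lies in a ball of radius $R$, then any two of its points are joined within it by a path of length at most $2^{O(M)}R$.*

Take as coordinates the real and imaginary parts of $V_k$ and of $s_k/\bar s_k$, omitting loads with $\bar s_k=0$. The power flow equations are quadratic in these coordinates. The box and the constraints $d(V_k,1)\le\Delta-\mu$ are $O(N)$ inequalities $g_i\ge0$ of degree at most two, with bounded coefficients. Replace them by the equations $g_i=t_i^2$ in new variables $t_i$.

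Let $\Phi$ be the sum of the squared residuals of all these equations, and let $Y=\Phi^{-1}(0)$. The given path lifts to a path in $Y$, using $\mathbf V(\mathbf s)$ and $t_i=\sqrt{g_i}$. On $\{\Phi\le1\}$ we have $g_i\ge-1$, so all coordinates are $O(1)$.

Put $h=\sqrt\mu/(6\Delta)$. By compactness and Sard's theorem, $\Phi$ has a regular value $\tau\in(0,1)$ such that every point of $\{\Phi\le\tau\}$ is within $h/3$ of $Y$. With one more variable $t$, the hypersurface $\Phi+t^2=\tau$ is smooth and lies in a ball of radius $O(\sqrt N)$. It contains the lifted path at height $t=\sqrt\tau$. By the cited theorem, the endpoints are joined in this hypersurface by a path of length $2^{O(N)}$.

Cut that path into pieces of length at most $h/3$. Drop the coordinate $t$ and move each cut point to a nearest point of $Y$. The endpoints do not move, and consecutive points are now within distance $h$. By Lemma III.3, the segments between their load vectors lie in $S(\Delta)$. There are at most $1+2^{O(N)}/h$ such segments. ∎

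Thus, under (4), the worst-case number of restrictions needed to connect the ends of a path with margin $\mu$ is $2^{\Theta(N)}\Delta/\sqrt\mu$. For $N_0\le N\le2^{1/\Delta}$, it jumps from one to $2^{\Theta(N)}$ as the margin falls from $40\Delta^2$ to $c\Delta^2$. For a given iteration budget, we obtain the following.

**Corollary III.1.** *There is a constant $c'>0$ such that, if $K\ge4$ and*

$$0<\mu\le c'\min\{\Delta^2,\Delta/\log\log K\},$$

*then some lightly loaded instance with $O(\log K)$ nodes satisfies part 1 of Theorem III.1, while no sequential restriction method obtains half of the possible improvement in $K$ iterations.*

*Proof.* Take the least $N\ge N_0$ with $2^{cN}>K$. Then $\log N=O(\log\log K)$, so (4) holds for small $c'$. Also $\Delta/\sqrt\mu\ge1$. ∎

## IV. Distribution network models

This section constructs the instance of Lemma III.2. A variable with value $v$ is represented by a voltage close to $1+\sigma v$. Each component has a resistance scale $r$. Load components that are not mentioned are fixed at zero. Both $\sigma$ and $\mu/\sigma$ are as small as needed, by the choice of $c_1$. A *feasible state* is a solution of the power flow equations with admissible loads and with $d(V_j,1)\le\Delta$ at every node.

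### A. Pinned nodes

Put $\delta=\Delta-\mu$ and $\rho=r/\sigma$. To *pin* a node, attach four leaves to it by lines of resistance $\rho$. Index them by $\omega\in\{1,\mathrm i,-1,-\mathrm i\}$, and give them the fixed loads

$$s_\omega=-\delta\omega^*W_\omega/\rho,\qquad W_\omega=1+\delta\omega.$$

Let $V$ be the voltage of the pinned node and $J$ the total current from it into these four lines.

**Lemma IV.1.** *If $d(V,1)=0$, the leaf voltages $VW_\omega$ satisfy the leaf equations, have margin $\mu$, and give $J=0$. In every feasible state, $d(V,1)\le2\mu$ and $|J|\le\mu\sigma/r$.*

### B. Laterals

A *lateral* at a node $b$ has parameters $\lambda\in\mathbb R\setminus\{0\}$ and $\beta\in[5,6]$. It ends in a pinned node $f$, whose active load is controlled through a coordinate $\xi\in[0,4]$.

In the magnitude case, $b$ is joined to $f$ by one line of impedance $\mathrm iX$, and

$$X=\frac{r\sqrt2}{|\lambda|\sqrt\sigma},\qquad s_f=\frac{\lambda\sigma\xi}{r}-\mathrm i\frac{\beta\sigma}{X}.$$

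In the disk case, the lateral is a path $b,e,f$ with two lines of impedance $\mathrm iX$, and

$$X=\frac{r}{|\lambda|\sqrt{2\sigma}},\qquad s_f=-\frac{\lambda\sigma\xi}{r}-\mathrm i\frac{\beta\sigma}{2X},\qquad |p_e|\le\frac{12|\lambda|\sigma}{r}.$$

Put $E=1+\mathrm iXs_f^*$. Define $F(\xi)=|E|$ in the magnitude case and $F(\xi)=2|E|^2/\operatorname{Re}E-1$ in the disk case. Explicitly, these are

$$F(\xi)=\sqrt{(1-\beta\sigma)^2+2\sigma\xi^2}\qquad\text{and}\qquad F(\xi)=1-\beta\sigma+\frac{\sigma\xi^2}{1-\beta\sigma/2}.$$

Both functions are strictly increasing on $[0,4]$ and satisfy

$$F(\xi)=1+\sigma(\xi^2-\beta)+O(\sigma^2),\qquad F'=O(\sigma),\qquad F''\ge\sigma. \tag{6}$$

**Lemma IV.2.** *Let $t\in[-4,4]$. The following hold with constants that depend only on $\lambda$.*

1. *For $V_b=1+\sigma t$, the lateral has a state with admissible loads and margin $\mu$ that depends continuously on $t$. In this state, it draws from $b$ the complex power $(\sigma/r)\big(\lambda\sqrt{\beta+t}+O(\sqrt\sigma)\big)$.*
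2. *Suppose that a feasible state has $d(V_b,1+\sigma t)\le\nu$, where $\mu\le\nu\le\sigma$. Then $F(\xi)=1+\sigma t+O(\nu)$, and the lateral draws the active power $(\sigma/r)\big(\lambda\sqrt{\beta+t}+O(\sigma+\nu/\sigma)\big)$.*

Laterals at the same node add their powers. The next lemma shows that this produces any required characteristic.

**Lemma IV.3.** *The functions $t\mapsto\sqrt{\beta+t}$ with $\beta\in[5,6]$ span a dense subspace of $C[-4,4]$.*

For each $\varphi\in\{\varphi_0,\dots,\varphi_3\}$, fix finitely many pairs $(\lambda_i,\beta_i)$ such that

$$\Big|\sum_i\lambda_i\sqrt{\beta_i+t}-\big(\varphi(-t)-2t\big)\Big|\le\frac1{20},\qquad t\in[-4,4]. \tag{7}$$

These four lists do not depend on $n$, $\Delta$ or $\mu$. They are fixed before $c_1$ is chosen, so the constants in Lemma IV.2 are absolute for our purposes.

### C. The complete network

The recursive definition of the counter is a binary tree of *units*, with $2^k$ units at depth $k=0,\dots,n$. A unit consists of its two variables $x,y$ and the relations that involve $y$. A unit at depth $k$ uses the scale $r=4^k$.

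*Variables.* For each variable $v$, create a node $a_v$ with $|p|,|q|\le100\sigma/r$. Join it by a line of resistance $r$ to a pinned node $g_v$. The active load of $g_v$ is $\sigma v/r$, with $v\in[-4,4]$. This defines $v$ as a load coordinate.

*Relations.* For each relation $v=\varphi(y)$, create a path $a_y,m,b,a_v$ whose three lines have resistance $r$. Pin the new node $m$. Give the new node $b$ the load range $|p_b|,|q_b|\le\sigma/(10r)$, and attach to it the laterals from (7).

*Root.* For the output $x$ of the whole counter, join $a_x$ to the root by a line of resistance $1$. Attach to $a_x$ one more lateral, with $\lambda=1$, $\beta=5$ and $r=1$. We call it the *probe*.

The variables and relations form a tree, so the network is radial.

## V. Conclusion

Under light loading, one polyhedral restriction contains every operating point with a margin of $40\Delta^2$. Recovering the points with a much smaller margin can take exponentially many restrictions, even when an improving path exists. Better restrictions or update rules cannot prevent this, because the obstruction is the shape of the feasibility region.

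These are asymptotic worst-case results. The constants depend on the approximation (7) and have not been estimated, and the examples use fixed loads and purely resistive or purely reactive lines. The second part of Theorem III.2 shows that a short polygonal path exists, but does not give an efficient algorithm or a monotone objective. For $N$ much larger than $2^{1/\Delta}$, the exact order remains open for margins between $\Delta/\log N$ and $\Delta^2$.

## Appendix

In the magnitude case, multiplying all voltages and currents in a local calculation by a common unit complex number changes neither the powers nor $d$. We call this a *rotation*. No rotations are used in the disk case.

### A. Proof of Lemma III.1

*Part 1.* We prove by induction that the path can be chosen so that its output moves, weakly monotonically, between successive terms of a finite sequence $-2,1,-1,\dots,1,-1,2$. Call each such movement a *passage*. For $n=0$, let $y$ increase from $-4$ to $4$.

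For $n\ge1$, the map $y\mapsto(x,u,w)$ in (5) is a homeomorphism onto the curve $\Gamma$ formed by the polygonal line

$$(0,0,0),\ (1,0,0),\ (1,0,2),\ (1,2,2),\ (2,2,2)$$

and its negative. It therefore suffices to move $x$ and the two smaller counters while keeping $(x,u,w)\in\Gamma$.

While $u=0$, we can pass from $(x,w)=(-1,-2)$ to $(1,2)$ as follows. Run the fast counter through its whole path. In each of its passages, pause at a moment when $w=0$. During the pause, move $x$ from $-1$ to $1$ if the passage is upward, and from $1$ to $-1$ if it is downward. Call this procedure a *sweep*.

Now start both counters at the beginning of their paths, with $x=-2$, and move $x$ to $-1$. Run the slow counter through its path. In each passage, pause at a moment when $u=0$. Perform a sweep if the passage is upward, and a reversed sweep if it is downward. Whenever $u\ne0$ during this run, we have $(x,w)=\operatorname{sign}(u)\,(1,2)$, so the triple stays in $\Gamma$. Finally, move $x$ from $1$ to $2$.

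The output has the required form. The slow counter never moves backward, so the clock is non-decreasing.

*Part 2.* A *short crossing* of a variable is a time interval with value at most $-1/2$ at one end and at least $1/2$ at the other. A *long crossing* is defined in the same way with $3/2$. We only count crossings with disjoint interiors. We claim that every long crossing of the output of a counter of order $n$ contains $L_n=3^{2^n}$ short crossings of that output.

For $n=0$, a long crossing takes $y$ from below $-3$ to above $3$, or conversely. On the way up, $y$ visits $-1$ and later $1$. At these moments, $x\ge3/4$ and $x\le-3/4$, respectively. This gives three short crossings, and the downward case is symmetric.

For $n\ge1$, the table shows that every approximate solution satisfies

$$\begin{aligned}
x\ge\tfrac32&\ \Rightarrow\ y>3\ \Rightarrow\ u\ge\tfrac32,\\
u\ge\tfrac12&\ \Rightarrow\ y>2\ \Rightarrow\ w\ge\tfrac32,\\
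w\ge\tfrac12&\ \Rightarrow\ y>1\ \Rightarrow\ x\ge\tfrac12.
\end{aligned}$$

The same implications hold for the negated variables. By the second line, a short crossing of $u$ is a long crossing of $w$. The induction hypothesis and the third line then give:

$$\text{every short crossing of }u\text{ contains }L_{n-1}\text{ short crossings of }x. \tag{8}$$

By the first line, a long crossing of $x$ is a long crossing of $u$, and so contains $L_{n-1}$ short crossings of $u$. By (8), it contains $L_{n-1}^2=L_n$ short crossings of $x$. This proves the claim.

As the clock moves from $-4$ to $-1$, the output of the order-$0$ counter containing it makes a short crossing. Applying (8) at each of the $n$ levels above it gives $L_0L_1\cdots L_{n-1}=3^{2^n-1}$ short crossings of the final output. Each contributes at least $1$ to the total variation. ∎

### B. Proof of Lemma IV.1

The voltage $W$ of leaf $\omega$ must satisfy

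$$V-W=-\delta\omega\,(W_\omega/W)^*. \tag{9}$$

If $|V|=1$, then $W=VW_\omega$ solves (9), and the currents $-\delta\omega V/\rho$ sum to zero. If $d(V,1)=0$, then also $d(W,1)\le\delta$. This proves the first statement.

In a feasible state, rotate in the magnitude case so that $V>0$. Put $\varepsilon=V-1$ and $\varepsilon_\omega=W-W_\omega$, so that $|\varepsilon|=d(V,1)$. Equation (9) becomes $\varepsilon-\varepsilon_\omega=\delta\omega(\varepsilon_\omega/W)^*$. Since $\delta/|W|\le1/9$,

$$|\varepsilon_\omega-\varepsilon|\le|\varepsilon|/8. \tag{10}$$

In the disk case, $|W-1|\le\Delta$ implies $\operatorname{Re}(\omega^*\varepsilon_\omega)\le\mu$. Some $\omega$ satisfies $\operatorname{Re}(\omega^*\varepsilon)\ge|\varepsilon|/\sqrt2$. Hence $(1/\sqrt2-1/8)|\varepsilon|\le\mu$.

In the magnitude case, $\varepsilon$ is real. For $\omega=\pm1$, multiplying (9) by $W^*$ shows that $W$ is real, and (10) shows that it is positive. The voltage limits give $\varepsilon_1\le\mu$ and $\varepsilon_{-1}\ge-\mu$. Hence $7|\varepsilon|/8\le\mu$.

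In both cases $|\varepsilon|\le2\mu$. Finally, $\rho J=\sum_\omega(\varepsilon-\varepsilon_\omega)$, so $\rho|J|\le\mu$ by (10). ∎

### C. Proof of Lemma IV.2

In the disk case, the condition $q_e=0$ and the complex power $T$ drawn from $b$ are

$$\operatorname{Re}\big(V_e^*(V_b+V_f)\big)=2|V_e|^2,\qquad T=\mathrm iV_b(V_b-V_e)^*/X. \tag{11}$$

*Part 1.* By (6), there is a unique $\xi\in[0,4]$ with $F(\xi)=1+\sigma t$. It is continuous in $t$ and equals $\sqrt{\beta+t}+O(\sigma)$.

In the magnitude case, take $V_f=V_b/E$. Then $|V_f|=1$ and $V_b=V_f+\mathrm iX(s_f/V_f)^*$, as required. The power drawn is $s_f+\mathrm iX|s_f|^2=(\sigma/r)(\lambda\xi+O(\sqrt\sigma))$.

In the disk case, take $V_f=1$ and $V_e=E$. The equation at $f$ holds by the definition of $E$, and $q_e=0$ by the definition of $F$. By (11), $\operatorname{Re}T=\lambda\sigma\xi V_b/r$ and $\operatorname{Im}T=O(\sigma/X)=O(\sigma^{3/2}/r)$. The two lines lose no active power, so $p_e=\lambda\sigma\xi(V_b+1)/r$, which is admissible. Also $|V_e-1|=O(\sqrt\sigma)\le\Delta-\mu$.

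In both cases, Lemma IV.1 supplies the leaf voltages.

*Part 2.* By Lemma IV.1, we have $V_f=1+O(\mu)$, after a rotation in the magnitude case. The node preceding $f$ therefore has voltage

$$V_f+\mathrm iX\big((s_f/V_f)^*+J\big)=E+O(\mu).$$

In the magnitude case, this node is $b$, so $F(\xi)=|E|=1+\sigma t+O(\nu)$. The active power drawn is $p_f+\operatorname{Re}(V_fJ^*)=(\sigma/r)(\lambda\xi+O(\mu))$.

In the disk case, insert $V_e=E+O(\mu)$ and $V_b=1+\sigma t+O(\nu)$ into (11). The first equation gives $(2+\sigma t)\operatorname{Re}E=2|E|^2+O(\nu)$, that is, $F(\xi)=1+\sigma t+O(\nu)$. The second gives

$$\operatorname{Re}T=\operatorname{Im}(V_bV_e^*)/X=(\sigma/r)\big(\lambda\xi+O(\sigma+\nu/\sqrt\sigma)\big).$$

In both cases, (6) yields $\xi^2=\beta+t+O(\sigma+\nu/\sigma)$. Since $\xi\ge0$ and $\beta+t\ge1$, we obtain $\xi=\sqrt{\beta+t}+O(\sigma+\nu/\sigma)$. ∎

### D. Proof of Lemma IV.3

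Suppose that a finite signed measure $\eta$ on $[-4,4]$ annihilates all these functions. The function $\beta\mapsto\int\sqrt{\beta+t}\,d\eta(t)$ is analytic for $\beta>4$ and vanishes on $[5,6]$, so it vanishes identically. It equals

$$\sqrt\beta\,\sum_{k\ge0}\binom{1/2}{k}\beta^{-k}\int t^k\,d\eta(t).$$

None of the binomial coefficients is zero. Hence all moments of $\eta$ vanish, and $\eta=0$. Density follows from the Hahn–Banach and Riesz representation theorems. ∎

### E. Proof of Lemma III.2

*Size and loading.* Each unit has a bounded number of nodes. All impedances have modulus between $1$ and $4^n/\sigma$. This gives the claims on size, degree, depth and impedance ratio.

Every load in a unit at depth $k$ is $O(\sigma4^{-k})$. The sum of the numbers $\bar s$ below any line of that unit is therefore at most

$$\sum_{l\ge k}2^{l-k}\,O(\sigma4^{-l})=O(\sigma4^{-k}). \tag{12}$$

For each node $j$,

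$$\sum_k|Z_{jk}|\bar s_k\le\sum_{\ell\text{ between }0\text{ and }j}|z_\ell|\sum_{k\text{ below }\ell}\bar s_k .$$

The path to $j$ has $O(n)$ lines whose resistance is the scale $r$ of their unit, and each contributes $O(\sigma)$. It has at most two reactive lines, each contributing $O(\sqrt\sigma)$. It has at most one leaf line of a pinned node, which contributes at most $\Delta(1+\Delta)$. The total is at most $1.1\Delta+O(n\sigma+\sqrt\sigma)\le2\Delta$ for small $c_1$. Thus (1) holds.

*Part 1.* Given an exact solution, put $V_{a_v}=1+\sigma v$ and $V_{g_v}=1$ for every variable. For a relation $v=\varphi(y)$, put $t=-y$, $V_m=1$ and $V_b=1+\sigma t$. Give the laterals and leaves the states from the first parts of Lemmas IV.1 and IV.2.

The equations at $g_v$ and $m$ hold exactly. The two resistive lines at $b$ deliver the power

$$V_b(V_m+V_{a_v}-2V_b)/r=(\sigma/r)\big(\varphi(-t)-2t+O(\sigma)\big).$$

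By (7) and Lemma IV.2, this differs from the power drawn by the laterals by at most $(\sigma/r)(1/20+O(\sqrt\sigma))$. The difference is an admissible load at $b$.

Define the load at $a_v$ by its power balance as well. If $v$ is an output, this node has three resistive lines. The line towards the root carries a current of at most $32\sigma/r$, and the other two carry at most $8\sigma/r$ each. The probe, if present, draws at most $4\sigma/r$. If $v$ is not an output, there are four lines, each with a current of at most $4\sigma/r$. In either event the load is admissible.

All these states are continuous in the variables. They have margin $\mu$, because $4\sigma\le\Delta-\mu$.

*Part 2.* Consider a feasible state. We have $V_{a_v}=V_{g_v}+\sigma v/V_{g_v}^*+rJ$, so Lemma IV.1 gives

$$d(V_{a_v},1+\sigma v)=O(\mu). \tag{13}$$

Fix a relation $v=\varphi(y)$ and put $\nu=\mu+\sigma^2$. After a rotation in the magnitude case, $V_m=1+O(\mu)$. By (12) and $|V_j|\ge0.9$, the currents on the path $a_y,m,b,a_v$ are $O(\sigma/r)$. All four voltages are thus $1+O(\sigma)$, and their moduli differ from their real parts by $O(\sigma^2)$. In particular,

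$$\operatorname{Re}V_{a_y}=1+\sigma y+O(\nu),\qquad \operatorname{Re}V_{a_v}=1+\sigma v+O(\nu).$$

The current balance at $m$ reads $V_b=2V_m-V_{a_y}+O(\mu)$. Using (13) directly in the disk case, and real parts in the magnitude case, we obtain $d(V_b,1-\sigma y)=O(\nu)$. The active power delivered to $b$ by its two resistive lines is

$$\operatorname{Re}\big(V_b(V_m+V_{a_v}-2V_b)^*\big)/r=(\sigma/r)\big(v+2y+O(\nu/\sigma)\big).$$

This equals $p_b$ plus the active power drawn by the laterals. Lemma IV.2 and (7), with $t=-y$, now give

$$|v-\varphi(y)|\le\tfrac1{10}+\tfrac1{20}+O(\sigma+\mu/\sigma)\le\tfrac14 .$$

*Part 3.* Let $x$ be the final output and $\xi$ the coordinate of the probe. By (13) and Lemma IV.2,

$$F(\xi)=1+\sigma x+O(\mu)\qquad\text{on }S(\Delta). \tag{14}$$

Both coordinates are linear in the loads. Consider a segment in $S(\Delta)$ with end values $(x,\xi)$ and $(x',\xi')$. Apply (14) at both ends and at the midpoint. Since $F''\ge\sigma$,

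$$\frac\sigma8(\xi-\xi')^2\le\frac{F(\xi)+F(\xi')}2-F\Big(\frac{\xi+\xi'}2\Big)=O(\mu).$$

Using (14) again with $F'=O(\sigma)$, we conclude that $|x-x'|=O(|\xi-\xi'|+\mu/\sigma)=O(\sqrt{\mu/\sigma})$. ∎

### F. Proof of Lemma III.3

Write $\mathbf V=\mathbf V(\mathbf s)$ and $\mathbf V'=\mathbf V(\mathbf s')$. By (1) and (3),

$$\|\mathbf V-\mathbf V'\|_\infty\le2\cdot2\Delta h/0.7\le6\Delta h.$$

The vectors $\mathbf a=\mathbf s/\mathbf V$ and $\mathbf a'=\mathbf s'/\mathbf V'$ therefore satisfy

$$|a_k-a_k'|\le\bar s_k\,(h/0.7+6\Delta h/0.49)\le3h\bar s_k.$$

For $\theta\in[0,1]$, let $\mathbf s_\theta=(1-\theta)\mathbf s+\theta\mathbf s'$ and $\mathbf W=(1-\theta)\mathbf V+\theta\mathbf V'\in D$. Expanding the product gives

$$\big((1-\theta)\mathbf a+\theta\mathbf a'\big)\mathbf W-\mathbf s_\theta=-\theta(1-\theta)(\mathbf a-\mathbf a')(\mathbf V-\mathbf V').$$

Since $\mathbf W=\mathbf 1-\mathbf Z((1-\theta)\mathbf a+\theta\mathbf a')^*$, it follows that

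$$\|G_{\mathbf s_\theta}(\mathbf W)-\mathbf W\|_\infty\le\frac{2\Delta\cdot3h\cdot6\Delta h}{4\cdot0.7}\le13\Delta^2h^2.$$

By (3), $\|\mathbf V(\mathbf s_\theta)-\mathbf W\|_\infty\le26\Delta^2h^2$.

In the disk case, $d(W_j,1)\le\delta$ by convexity. In the magnitude case, $|W_j|\le1+\delta$ and

$$|W_j|^2=(1-\theta)|V_j|^2+\theta|V_j'|^2-\theta(1-\theta)|V_j-V_j'|^2\ge(1-\delta)^2-9\Delta^2h^2,$$

so $d(W_j,1)\le\delta+10\Delta^2h^2$. Adding the two errors proves the lemma. ∎
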